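# Refuting Additive Latent Shifts from Single Perturbations: Inequalities, Characterization, and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Many perturbation models assume that effects add up in some unknown latent space. We ask whether data can contradict this assumption before any combination of perturbations has been observed, when the base distribution, the latent dimension, and the nonlinear embedding are all unrestricted. We show that a control and two single perturbations can already do so. We derive an explicit inequality, which is violated by three univariate Gaussians. For finitely many outcomes, we characterize the data that can be fitted and the predictions they permit, and we approximate the best fitting error by linear programming. We then prove that no exact decision procedure exists. Given three rational probability vectors, it is undecidable whether an additive latent shift model fits them. Even if one is known to fit, it is undecidable whether the double perturbation is identified, and no algorithm can distinguish a sharp upper bound of at most 0.01 on a predicted probability from one of at least 0.99.

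## 1 Introduction

Perturbation screens can cover only a small fraction of all combinations of treatments. A popular remedy is to learn an embedding in which each perturbation is a shift, and to predict combinations by adding shifts [2, 3]. Von Kügelgen et al. [1] justify this for Gaussian latents and invertible decoders: if the model holds and the training shifts are sufficiently diverse, all perturbations in their span are identified. They also suggest that Gaussianity may be unnecessary.

This raises an earlier question. *Without Gaussianity, which data admit such an embedding at all?* Additivity is a statement about combinations, and each single perturbation has its own free shift vector. One might therefore expect that single perturbations can always be fitted.

**Motivating example.** Two guides target the same gene. The first acts in every cell. The second has the same effect in a random half of the cells and leaves the rest unchanged. We will see that no information-preserving embedding turns the control and these two populations into translates of one distribution, unless the effect is zero.

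**Overview and main contributions.** After formalizing the question (§§2–3), we give three results (§4):

- an inequality satisfied by all additive data, on any observation space (Thm. 4.1);
- a characterization of additive data and their identified sets, which is unchanged if decoders must be diffeomorphisms (Thm. 4.5);
- undecidability of both fit and extrapolation, already for two perturbations and finitely many outcomes (Thm. 4.7).

We also give a test with finite-sample guarantees (§5).

**Notation.** We write $[K]_0=\{0,\dots,K\}$ and $\mathrm{TV}(P,P')=\sup_B|P(B)-P'(B)|$. The image of a distribution $Q$ under a Markov kernel $D$ is $DQ$, and its pushforward by a map $f$ is $f_\#Q$.

## 2 Problem setting: Single-perturbation data

**Data.** We are given distributions $\mathbf P=(P_0,\dots,P_K)$ on a measurable space $\mathcal X$. The control $P_0$ has label $a_0=0$, and $P_e$ has as its label the $e$th unit vector $a_e\in\mathbb R^K$. Observations are unpaired. We call $\mathbf P$ *positive* if $\mathcal X$ is finite and all $P_e(x)>0$. In this case we write $r_e(x)=P_e(x)/P_0(x)$.

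**Task.** We want to decide whether $\mathbf P$ is compatible with additive latent shifts. If it is, we want to know what it implies for an unseen combination $a\in\{0,1\}^K$.

## 3 Model: Additive shifts with an arbitrary base distribution

**Definition 3.1 (Misfit).** A *model* consists of a distribution $Q$ on some $\mathbb R^d$, a matrix $W\in\mathbb R^{d\times K}$, a decoder kernel $D$ from $\mathbb R^d$ to $\mathcal X$, and an encoder kernel $E$ from $\mathcal X$ to $\mathbb R^d$. Let $Q_a$ be the law of $Z+Wa$ for $Z\sim Q$. The model *predicts* $DQ_a$ for label $a$. Its *error* is
$$
\max_{e\in[K]_0}\max\big\{\mathrm{TV}(DQ_{a_e},P_e),\ \mathrm{TV}(EP_e,Q_{a_e})\big\}.
$$
A model with error zero is *exact*. The *misfit* $\Delta(\mathbf P)$ is the infimum of the error over all models.

Thus the encoder must turn the data into translates, and the decoder must turn them back. Data generated as $X=f(Z+Wa_e)$ with $f$ a diffeomorphism onto its image, as in the theory of [1], have an exact model with $D=f$ and $E=f^{-1}$. This remains true if independent noise coordinates are appended to $X$. Some requirement like the encoder is needed, since otherwise a point mass $Q$ and a lookup table $D$ would fit anything.

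**Definition 3.2 (Identified set).** For finite $\mathcal X$, the set $\mathcal I_a(\mathbf P)$ consists of all limits of predictions $DQ_a$ along sequences of models whose error tends to zero. Label $a$ is *identified* if this set is a singleton.

The set $\mathcal I_a(\mathbf P)$ contains the predictions of all exact models. By compactness, it is nonempty if and only if $\Delta(\mathbf P)=0$.

## 4 Theoretical results

Proofs are deferred to Appx. A.

### 4.1 Refutability

Under additivity, no population can be close to a proper mixture of distinct populations.

**Theorem 4.1 (Mixture inequality).** *Let $\mathcal X$ be arbitrary. For every probability vector $\lambda$ on $[K]_0$ and all $j,k,l\in[K]_0$ with $k\ne l$,*
$$
\mathrm{TV}\Big(P_j,\sum_e\lambda_eP_e\Big)\ \ge\ \frac{\min(\lambda_k,\lambda_l)}4\,\mathrm{TV}(P_k,P_l)^2-3\Delta(\mathbf P).
$$

**Example 4.2 (Incomplete penetrance).** If $P_2=\frac12(P_0+P_1)$, as in §1, then $\Delta(\mathbf P)\ge\mathrm{TV}(P_0,P_1)^2/24$.

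**Example 4.3 (Three Gaussians).** Let $P_0=\mathcal N(0,5)$, $P_1=\mathcal N(-1,4)$ and $P_2=\mathcal N(1,4)$. Gaussian integration gives
$$
\chi^2\big(\tfrac12(P_1+P_2)\,\|\,P_0\big)=\tfrac{5}{2\sqrt{24}}\big(e^{1/6}+e^{-1/4}\big)-1<0.0003.
$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the mixture is within $0.009$ of $P_0$. But $\mathrm{TV}(P_1,P_2)^2/8>0.018$. Hence $\Delta(\mathbf P)>0.003$.

**Remark 4.4 (Sharpness).** For the midpoint of two populations, the constant in Thm. 4.1 is $1/8$. It cannot be raised above $1/4$. Indeed, shifting the density $(1-|z|)_+$ by $0,h,-h$ with $0<h\le\frac12$ gives a left-hand side of $h^2$ and $\mathrm{TV}(P_1,P_2)=2h-h^2$.

### 4.2 From refutability to a complete characterization

For positive $\mathbf P$, a *response field* is an $\mathcal X$-valued random array $X=(X_n)_{n\in\mathbb Z^K}$ such that $X_0\sim P_0$ and
$$
\mathbb E\big[\psi\big((X_{n+a_e})_n\big)\big]=\mathbb E\big[\psi(X)\,r_e(X_0)\big]\tag{4.1}
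$$
for all $e$ and all bounded measurable $\psi$. One can read $X_n$ as the potential outcome of a cell under label $n$. Then (4.1) says that perturbing all cells is the same as reweighting them by the observed likelihood ratio.

To compare with smooth models, fix disjoint closed axis-parallel unit squares $C_x\subset\mathbb R^2$ for $x\in\mathcal X$. Form the histograms $\bar P_e=\sum_xP_e(x)\,\mathrm{Unif}(C_x)$.

**Theorem 4.5 (Characterization).** *Let $\mathbf P$ be positive, let $a\in\{0,1\}^K$, and let $R$ be a distribution on $\mathcal X$. The following are equivalent.*

1. **[compatibility]** *$R\in\mathcal I_a(\mathbf P)$.*
2. **[response field]** *Some response field has $X_a\sim R$.*
3. **[smooth models]** *There is a sequence of triples $(f,W,Q)$, with $f$ a $C^\infty$-diffeomorphism of $\mathbb R^2$ and $Q$ having a smooth positive density, along which $\mathrm{TV}(f_\#Q_{a_e},\bar P_e)\to0$ for all $e$ and $f_\#Q_a(C_x)\to R(x)$ for all $x$.*

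*In particular, $\Delta(\mathbf P)=0$ if and only if a response field exists.*

**Corollary 4.6 (Two perturbations are the threshold).** *If $K=1$, every positive $\mathbf P$ has $\Delta(\mathbf P)=0$. If $K\ge2$ and $|\mathcal X|\ge2$, Lebesgue-almost every positive $\mathbf P$ has $\Delta(\mathbf P)>0$.*

### 4.3 Undecidability of fit and extrapolation

A *Wang tile* is a unit square with colored edges. In a tiling by translates of such tiles, touching edges must have the same color. A finite tile set is *deterministic* if each tile is determined by its south and west colors. Kari [16] proved that no algorithm decides whether a deterministic tile set tiles the plane. (He uses the north and west colors, which is equivalent by reflection.)

**Theorem 4.7 (Undecidability).** *Let $K=2$ and $a=(1,1)$. From any nonempty deterministic tile set $\mathcal T$, one can compute positive rational triples $\mathbf P^{\rm fit}$ and $\mathbf P^{\rm ext}$, and an outcome $x^*$, with the following properties.*

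1. **[fit]** *If $\mathcal T$ tiles the plane, then $\mathbf P^{\rm fit}$ has an exact model. Otherwise $\Delta(\mathbf P^{\rm fit})>0$.*
2. **[extrapolation]** *The triple $\mathbf P^{\rm ext}$ always has an exact model whose prediction $R$ for $a$ satisfies $R(x^*)\le0.01$. If $\mathcal T$ does not tile the plane, then $\mathcal I_a(\mathbf P^{\rm ext})=\{R\}$. If it does, another exact model predicts $x^*$ with probability at least $0.99$.*

*All these exact models have $d=2$, $W$ equal to the identity, and a deterministic decoder.*

Consequently, no algorithm decides whether an exact model exists, or whether $\Delta=0$. For data promised to have an exact model, no algorithm decides whether the double perturbation is identified. Nor can any algorithm approximate $\sup_{R\in\mathcal I_a}R(x^*)$ to within $0.48$, although the constant answer $\frac12$ is within $0.5$.

By Thm. 4.5, the statements about $\Delta$ and $\mathcal I_a$ also apply to fitting histograms with diffeomorphic decoders. The diversity and span conditions of [1] hold in all the exact models above.

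Even when the double perturbation is identified, the training error needed to predict it can be extraordinarily small.

**Corollary 4.8 (No computable stability bound).** *For every computable $h:\mathbb N\to\mathbb N_{\ge1}$ there is a positive rational triple, of bit length $b$ say, with the following properties. It has an exact model, and its double perturbation is identified. Yet some model with error at most $1/h(b)$ mispredicts the double perturbation by at least $0.98$ in total variation.*

**Remark 4.9 (Weak perturbations).** Poor overlap is not the cause of undecidability. For any fixed $\varepsilon>0$, fit and identification remain undecidable when all likelihood ratios lie in $[1-\varepsilon,1+\varepsilon]$. Only the numerical gap between $0.01$ and $0.99$ uses large ratios.

## 5 Testing method: Linear programming over box models

Let $\mathcal X$ be finite. For $L\geq1$, put $\Lambda=\{0,\dots,L\}^K$ and $\Lambda^\circ=\{0,\dots,L-1\}^K$.

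**Box models.** The latent points are pairs $(\sigma,n)\in\mathcal X^\Lambda\times\Lambda$. The base distribution $q$ is supported on $n\in\Lambda^\circ$. Label $a\in\{0,1\}^K$ moves $(\sigma,n)$ to $(\sigma,n+a)$, giving a distribution $q_a$. The decoder outputs $\sigma_n$, and the encoder is any kernel into the latent points.

This is a model with $d=2$. Choose $W$ injective on $\Lambda$, and place $(\sigma,n)$ at $\xi_\sigma+Wn$ for well-separated points $\xi_\sigma$.

**Objective.** Let $\Delta_L(\mathbf P)$ be the smallest error of a box model. Since the decoder is fixed, all distributions in Defn. 3.1 are affine in $(q,E)$. Hence $\Delta_L$ is the value of a finite linear program.

**Theorem 5.1 (Approximation and test).** *We have $\Delta\le\Delta_L\le\Delta+1/L$. Let $\widehat{\mathbf P}$ be the empirical distributions of $N$ i.i.d. observations per condition, and put*
$$
\rho=\frac12\sqrt{\frac{|\mathcal X|}{N}}+\sqrt{\frac{\log((K+1)/\alpha)}{2N}}.
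$$
*The test that rejects when $\Delta_L(\widehat{\mathbf P})>1/L+\rho$ has level $\alpha$ for the hypothesis $\Delta(\mathbf P)=0$. It has power at least $1-\alpha$ whenever $\Delta(\mathbf P)>1/L+2\rho$.*

Thus the misfit can be computed to any precision, and every positive misfit is eventually detected.

## 6 Related work

**Identifiability and extrapolation.** Guarantees for latent shifts are known for continuously varying labels [4], and for finitely many labels with Gaussian latents [1]. Yi et al. [5] give a general characterization of when two models that agree on training labels also agree on a test label. These works assume that the model class contains the truth. Thm. 4.7 shows that, for unrestricted base distributions, no necessary and sufficient condition for extrapolation can be checked algorithmically from the data. By contrast, identification from a causal diagram is decidable [17].

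**Testing latent structure.** Xu et al. [6] test for interactions using data on double perturbations. Braun et al. [7] test triangular and optimal-transport classes of counterfactual maps, and show that these are untestable without covariate heterogeneity. We need neither doubles nor covariates. Thm. 4.1 plays a role similar to Pearl's instrumental inequality [8].

**Comparison of experiments.** The misfit is Le Cam's distance [9] from $\mathbf P$ to the class of finite subexperiments of translation experiments [10]. The case $K=1$ belongs to the classical theory of dichotomies, and we claim no novelty for it. Thm. 4.1 is a quantitative form of the Choquet–Deny theorem [11], proved by its standard coupling [12]. Identities like (4.1) appear in other settings, for example as the time-change formula for tail processes [13].

**Tilings and marginal problems.** The closest mathematical work concerns extending local marginals to stationary lattice fields [14, 15]. It contains linear programming approximations based on averaging over boxes, an idea we adapt in §5. It also contains tiling-based undecidability results for prescribed supports and for ground-state energies.

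Our reduction faces two further obstacles. Three unpaired distributions impose no adjacency rules directly, so these must be recovered from likelihood ratios. Also, all probabilities must be written down exactly, without knowing the tile frequencies of a possible tiling.

## 7 Discussion, limitations, and future work

**Interpretation of results.** Shifts commute, and commutation constrains the likelihood ratios of single perturbations. A more flexible invertible decoder therefore cannot always repair a poor fit.

**Information loss.** Our results concern embeddings that preserve the information about the perturbation. Measurement noise or coarse binning can destroy this property. A rejection then refutes additivity of the measured data, but not necessarily of the underlying cell states.

**Computation.** The linear programs are very large, and we report no experiments. Practical tests based on Thm. 4.1 are a natural next step. Our undecidable instances use an unbounded number of outcomes, and we leave open whether a fixed number suffices. For diffeomorphic decoders we treat arbitrarily accurate fits, but not exact ones.

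# Appendix

## A Proofs

### A.1 Reduction to box models and proof of Thm. 5.1

**Lemma A.1.** *Let $\mathcal X$ be finite. For every model with error $\varepsilon$, there is a box model with error at most $\varepsilon+1/L$ and the same predictions on $\{0,1\}^K$.*

*Proof.* Let $T$ be the kernel that sends $(z,n)\in\mathbb R^d\times\Lambda$ to $(\sigma,n)$, where the entries $\sigma_m\sim D(\cdot\mid z+W(m-n))$, $m\in\Lambda$, are independent. Let $U_a$ be uniform on $\Lambda^\circ+a$, and put $q=T(Q\otimes U_0)$.

The law of $\sigma$ depends on $(z,n)$ only through $z-Wn$. Hence $q_a=T(Q_a\otimes U_a)$. Under this distribution $\sigma_n\sim DQ_a$, so the predictions agree.

Encode $x$ by $T(E(\cdot\mid x)\otimes U_0)$. The encoding error in condition $e$ is then at most
$$
\mathrm{TV}(EP_e,Q_{a_e})+\mathrm{TV}(U_0,U_{a_e})\le\varepsilon+1/L.\qquad\square
$$

The lemma gives $\Delta\le\Delta_L\le\Delta+1/L$. By the triangle inequality, replacing $\mathbf P$ by $\widehat{\mathbf P}$ changes the error of any model, and hence $\Delta$, by at most $\max_e\mathrm{TV}(\widehat P_e,P_e)$. Each of these distances has mean at most $\frac12\sqrt{|\mathcal X|/N}$ by Cauchy–Schwarz. By McDiarmid's inequality and a union bound, their maximum is at most $\rho$ with probability at least $1-\alpha$. On this event,
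$$
\Delta(\mathbf P)-\rho\le\Delta_L(\widehat{\mathbf P})\le\Delta(\mathbf P)+\rho+1/L,
$$
which proves both claims about the test. $\square$

### A.2 Proof of Thm. 4.1

Put $\underline\lambda=\min(\lambda_k,\lambda_l)$, which we may assume is positive. Fix a model, and set
$$
\eta=\mathrm{TV}\Big(Q_{a_j},\sum_e\lambda_eQ_{a_e}\Big),\qquad\delta=\mathrm{TV}(Q_{a_k},Q_{a_l}).
$$
We first show that $\eta\ge\underline\lambda\delta^2/4$. We may assume $\delta>0$.

Let $c_e=W(a_e-a_j)$. For a Borel set $B$, define $u(y)=Q_{a_j}(B-y)\in[0,1]$. Then, for all $y$,
$$
\Big|u(y)-\sum_e\lambda_eu(y+c_e)\Big|\le\eta.\tag{A.1}
$$

Start two walks $Y,Y'$ at $c_k,c_l$. At each time they take the steps $(c_k,c_l)$ or $(c_l,c_k)$, each with probability $\underline\lambda$. They take the common step $c_e$ with probability $\lambda_e-\underline\lambda\,\mathbf 1\{e\in\{k,l\}\}$. Each walk has step distribution $\sum_e\lambda_e\delta_{c_e}$. Moreover, $Y_t-Y'_t=S_t(c_k-c_l)$, where $S_0=1$ and $S$ moves by $\pm1$ with probability $\underline\lambda$ each.

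Let $m=\lceil2/\delta\rceil$, and let $\tau$ be the first time that $S$ hits $\{0,m\}$. The gambler's ruin formulas give $\Pr(S_\tau=m)=1/m$ and $\mathbb E\tau=(m-1)/(2\underline\lambda)$. By (A.1) and optional stopping,
$$
|u(c_k)-u(c_l)|\le\mathbb E|u(Y_\tau)-u(Y'_\tau)|+2\eta\,\mathbb E\tau\le\frac\delta2+\frac{2\eta}{\underline\lambda\delta}.
$$
The supremum of the left side over $B$ is $\delta$. This proves the claim.

If the model has error $\varepsilon$, applying the encoder and the decoder gives
$$
\eta\le\mathrm{TV}\Big(P_j,\sum_e\lambda_eP_e\Big)+2\varepsilon,\qquad\delta\ge\mathrm{TV}(P_k,P_l)-2\varepsilon.
$$
The second bound implies $\delta^2\ge\mathrm{TV}(P_k,P_l)^2-4\varepsilon$. Substitute both bounds into the claim, use $\underline\lambda\le1$, and take the infimum over models. $\square$

### A.3 Proof of Thm. 4.5

**1 ⇒ 2.** For a given model, let $H(\cdot\mid z)$ be the law of an array of independent entries $X_n\sim D(\cdot\mid z+Wn)$. Put $\mu_e=HQ_{a_e}$ and $\kappa_x=HE\delta_x$. Then $\mu_e$ is the image of $\mu_0$ under the shift $X\mapsto(X_{n+a_e})_n$. Its total variation distance from $\sum_xP_e(x)\kappa_x$ is at most the error of the model.

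The space $\mathcal X^{\mathbb Z^K}$ is compact and metrizable, and shifts are continuous. Along a subsequence of the given models, all these measures therefore converge weakly. In the limit:

- $\mu_e=\sum_xP_e(x)\kappa_x$, and $\mu_e$ is still the shift of $\mu_0$;
- $X_0\sim P_e$ under $\mu_e$;
- $X_a\sim R$ under $\mu_0$.

Draw $V\sim P_0$ and then $X\sim\kappa_V$, so that $X\sim\mu_0$. The density $\rho_e=d\mu_e/d\mu_0$ exists and equals $\mathbb E[r_e(V)\mid X]$. Comparing the laws of $X_0$ gives $\mathbb E[\rho_e\mid X_0]=r_e(X_0)$. By Jensen's inequality,
$$
\mathbb E\,r_e(X_0)^2\le\mathbb E\,\rho_e^2\le\mathbb E\,r_e(V)^2.
$$
The outer terms are equal, so $\rho_e=r_e(X_0)$ almost surely. This is (4.1).

**2 ⇒ 3.** Define the base distribution of a box model by
$$
q(\sigma,n)=L^{-K}\Pr(X_{m-n}=\sigma_m\text{ for all }m\in\Lambda),\qquad n\in\Lambda^\circ.
$$
It decodes to $P_0$, and $q_a$ decodes to $R$. By (4.1),
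$$
r_e(\sigma_n)\,q(\sigma,n)=q_{a_e}(\sigma,n)\qquad\text{whenever }n,\ n-a_e\in\Lambda^\circ.
$$
Both sides define probability distributions, with $n$ uniform on $\Lambda^\circ$ and on $\Lambda^\circ+a_e$, respectively. Their total variation distance is therefore at most $1/L$.

Spread each latent point uniformly over an axis-parallel square centered at it. Use one small side length, so that the squares are disjoint. This operation commutes with shifts.

Cut each $C_x$ into vertical strips of widths $q(v)/P_0(x)$, one for each latent point $v$ that decodes to $x$. Mapping each square affinely onto its strip sends the spread version of $r_e(\sigma_n)q(\sigma,n)$ exactly to $\bar P_e$. At an arbitrarily small cost in total variation, modify the strips into disjoint closed rectangles of positive width inside their $C_x$. Take the affine maps to have positive diagonal linear parts.

These finitely many maps extend to a diffeomorphism $f$ of $\mathbb R^2$. To see this, shrink the squares, move them without collisions to the centers of their targets, and expand them. Extend the velocity field of this motion by smooth cutoffs, and let $f$ be the time-one map of its flow.

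Finally, approximate the base density in $L^1$ by a smooth positive density. Letting $L\to\infty$ and the other errors tend to zero gives statement 3.

**3 ⇒ 1.** Encode $x$ as $f^{-1}(U)$ with $U$ uniform on $C_x$. Decode $z$ to the $x$ for which $f(z)\in C_x$, or to a fixed outcome if there is none. The error is at most $\max_e\mathrm{TV}(f_\#Q_{a_e},\bar P_e)$, and the predictions converge to $R$. $\square$

### A.4 Proof of Cor. 4.6

For $K=1$, take independent $X_n$ with law $P_0$ for $n\le0$ and $P_1$ for $n\ge1$. Shifting changes only the law of coordinate $0$, from $P_0$ to $P_1$. So (4.1) holds.

For $K\ge2$, let $X$ be a response field and write $Y_n=X_{-n}$. Applying (4.1) twice gives
$$
\mathbb E\big[\psi\big((X_{n+a_1+a_2})_n\big)\big]=\mathbb E\big[\psi(X)\,r_1(Y_0)\,r_2(Y_{a_1})\big].\tag{A.2}
$$
The same holds with $1$ and $2$ exchanged. Since $r_e>0$, shifts and their inverses preserve null sets. Therefore, almost surely and for all $n$,
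$$
r_1(Y_n)\,r_2(Y_{n+a_1})=r_2(Y_n)\,r_1(Y_{n+a_2}).\tag{A.3}
$$

Unless $x=y=z$, the equation $r_1(x)r_2(y)=r_2(x)r_1(z)$ is a nontrivial algebraic condition on $\mathbf P$. For almost every $\mathbf P$, (A.3) thus forces $X_{a_1}=X_0$. This implies $P_1=P_0$, which also fails for almost every $\mathbf P$. $\square$

### A.5 Proof of Thm. 4.7

We encode two-dimensional arrays in likelihood ratios. Each array carries two bits, and both can equal $1$ only if the array contains a tiled quadrant. In $\mathbf P^{\rm fit}$, the data force both bits to equal $1$ with positive probability. In $\mathbf P^{\rm ext}$, the single perturbations see each bit separately, and only the double perturbation sees them together.

We use the standard compactness fact that a tile set tiles the plane if and only if it tiles a quadrant.

**Step 1: Patterns.** Put
$$
\mathbb H=\{3,4,\dots\},\qquad\mathcal A=\{(i,0):i\ge0\},\qquad\mathcal B=\{(i,j):i\le-2\}\cup\{o\}.
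$$
Here $o=(-1,0)$ for $\mathbf P^{\rm fit}$ and $o=(-1,-1)$ for $\mathbf P^{\rm ext}$. This is the only difference between the two constructions.

A *pattern* $p=(\alpha,\beta,I,J,t)$ consists of two bits, two possibly empty or infinite intervals $I,J\subseteq\mathbb H$, and a map $t:I\times J\to\mathcal T$. We require $I=\mathbb H$ if $\alpha=1$, and $J=\mathbb H$ if $\beta=1$. The pattern is *valid* if adjacent tiles match.

The *symbol* $s_p(n)$ at $n=(i,j)\in\mathbb Z^2$ records:

- the column data: the parity of $i$, the value of $i$ clipped to $[-2,2]$, and a *state*, which is $0$ if $i\notin I$, $1$ if $i=\min I$, and $2$ otherwise;
- the corresponding row data for $j$ and $J$;
- the bit $\alpha$ if $n\in\mathcal A$, and the bit $\beta$ if $n\in\mathcal B$;
- the tile $t(n)$ if $n\in I\times J$.

There are finitely many symbols. The *window* at $n$ is $(s_p(n),s_p(n+a_1),s_p(n+a_2))$. With $g(i,j)=2^{-|i|-|j|}$, define a finite vector indexed by windows:
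$$
F(p)(x)=\sum_{n\in\mathbb Z^2}g(n)\,\mathbf 1\{\text{the window of }p\text{ at }n\text{ is }x\}.
$$
Its entries sum to $9$. We also write it as $F_{\alpha\beta}(I,J,t)$, omitting $t$ when there are no tiles.

**Step 2: Small patterns span all tile frequencies.** Let $\mathcal S$ be the finite set of valid patterns with $\alpha=\beta=0$ and $I,J\subseteq\{3,4,5,6\}$.

**Lemma A.2.** *One can compute an integer $\Gamma\ge1$ such that, for every valid $p$ with $\alpha=\beta=0$, the vector $F(p)$ is a linear combination of $\{F(p'):p'\in\mathcal S\}$ with coefficients in $[-\Gamma,\Gamma]$.*

*Proof.* We first show that $F(p)$ lies in the span. The span is closed and $g$ is summable, so by truncation we may assume that $I$ and $J$ are finite. Fix $J$ and abbreviate $F(I)=F_{00}(I,J,t)$, restricting $t$ when $I$ shrinks.

The window at $(i,j)$ depends on $I$ only through $I\cap\{i-1,i,i+1\}$. If $I=[b,c]$ with $c-b\ge3$, this set misses $b$ or $c$. Checking each site separately then gives
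$$
F([b,c])=F([b,c-1])+F([b+1,c])-F([b+1,c-1]).
$$
By induction, we may assume $|I|\le3$.

If $\min I\ge5$, translate $I$ and its tiles two steps to the left. Before and after this translation, the windows that differ from those of the pattern with $I=\emptyset$ lie in columns $i\ge2$. There the translation preserves parities, clipped coordinates and bits. Hence
$$
F(I)-F(\emptyset)=\tfrac14\big(F(I-2)-F(\emptyset)\big).
$$
We may therefore assume $I\subseteq\{3,4,5,6\}$. The same reductions apply to $J$.

For $p'\in\mathcal S$, the entries of $F(p')$ are computable rationals, being finite sums of geometric series. Select a basis among these vectors and compute a left inverse of the basis matrix. Since $\|F(p)\|_1=9$, this yields $\Gamma$. $\square$

**Step 3: The data.** For any $t:\mathbb H^2\to\mathcal T$, valid or not, put
$$
G=F_{11}(\mathbb H,\mathbb H,t)-F_{00}(\mathbb H,\mathbb H,t),\qquad G_0=F_{00}(\mathbb H,\emptyset)+F_{00}(\emptyset,\mathbb H).
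$$
Only windows that meet $\mathcal A\cup\mathcal B$ contribute to $G$. A window meeting $\mathcal A$ lies in rows $j\le1$, so it depends on neither $J$ nor $t$. A window meeting $\mathcal B$ lies in columns $i\le0$, so it depends on neither $I$ nor $t$. Hence $G$ is a computable rational vector that does not depend on $t$, and $G+G_0\ge0$.

If $o=(-1,-1)$, no window meets both $\mathcal A$ and $\mathcal B$. In this case $G+G_0=F_{10}(\mathbb H,\emptyset)+F_{01}(\emptyset,\mathbb H)$.

Define
$$
\Phi=G+3\Gamma\sum_{p\in\mathcal S}F(p).
$$
Applying Lemma A.2 to the two terms of $G_0$ shows that $\Phi\ge0$. For $o=(-1,-1)$, it also gives
$$
\Phi=F_{10}(\mathbb H,\emptyset)+F_{01}(\emptyset,\mathbb H)+\sum_{p\in\mathcal S}c_pF(p),\qquad c_p>0.\tag{A.4}
$$
If $t$ is a valid tiling of $\mathbb H^2$, we can instead apply the lemma to $F_{00}(\mathbb H,\mathbb H,t)$. For either choice of $o$, this gives
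$$
\Phi=F_{11}(\mathbb H,\mathbb H,t)+\sum_{p\in\mathcal S}c'_pF(p),\qquad c'_p>0.\tag{A.5}
$$

Let the outcome space $\mathcal X$ be the support of $\Phi$. Every outcome is a window of some pattern. Any adjacent tiles in an outcome match, because the windows that contribute to $G$ contain no tiles.

Assign distinct odd primes $\omega(s)$ to the symbols. Choose them so that the prime of every even-column symbol is more than twice the prime of every odd-column symbol. The ratio $\ell_e=g(n+a_e)/g(n)\in\{\frac12,1,2\}$ is determined by the symbol at $n$. For $x=(s_0,s_1,s_2)\in\mathcal X$ and $e\in\{0,1,2\}$, set
$$
P_e(x)=\Phi(x)\,\ell_e(s_0)\,\omega(s_e)/\nu,\qquad\nu=\sum_x\Phi(x)\,\omega(s_0).
$$
For any pattern $p$,
$$
\sum_xF(p)(x)\,\ell_e(s_0)\,\omega(s_e)=\sum_ng(n+a_e)\,\omega(s_p(n+a_e)),
$$
which does not depend on $e$. By linearity, all three $P_e$ sum to one. They are positive and rational, and
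$$
r_e(x)=\ell_e(s_0)\,\omega(s_e)/\omega(s_0).\tag{A.6}
$$

**Step 4: Exact models.** Suppose $\Phi=\sum_pc_pF(p)$ is a finite combination with positive coefficients, as in (A.4) or (A.5). Choose distinct $\xi_p\in[0,1)^2$, and let $W$ be the identity. Define the rest of the model as follows.

- The base distribution gives the point $\xi_p-n$ mass $c_p\,g(n)\,\omega(s_p(n))/\nu$.
- The decoder maps this point to the window of $p$ at $n$.
- Given $x$, the encoder picks a point $\xi_p-n$ that decodes to $x$, with probability $c_p\,g(n)/\Phi(x)$.

Both $Q_{a_e}$ and $EP_e$ give the point $\xi_p-n$ mass $c_p\,g(n+a_e)\,\omega(s_p(n+a_e))/\nu$. Decoding undoes encoding, so the model is exact. Its prediction for $a=(1,1)$ is
$$
R(x)=\frac1\nu\sum_pc_p\sum_{n:\ \text{window of }p\text{ at }n\text{ is }x}g(n+a)\,\omega(s_p(n+a)).
$$

For $\mathbf P^{\rm ext}$, let $x^*$ be the window at $(-1,-1)$ when $\beta=1$. Let $s^0$ and $s^1$ be the symbols at the origin when $\alpha=0$ and $\alpha=1$. Then (A.4) gives $R(x^*)=\omega(s^0)/\nu$, whereas (A.5) gives $R(x^*)=\omega(s^1)/\nu$.

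The windows whose first symbol is $s^1$ have total $\Phi$-mass $1$. Hence $\nu-\omega(s^1)$ does not depend on $\omega(s^1)$. Since $s^1$ is an even-column symbol, we may take its prime as large as we like. We take it so large that the two predictions are at most $0.01$ and at least $0.99$.

This proves all existence claims. It remains to treat tile sets that do not tile the plane.

**Step 5: Response fields are arrays of symbols.** Let $X$ be any response field for the constructed data, and let $Y_n=X_{-n}$.

**Lemma A.3.** *Almost surely, there is an array of symbols $(s(n))_{n\in\mathbb Z^2}$ such that $Y_n=(s(n),s(n+a_1),s(n+a_2))$ for all $n$.*

*Proof.* Write $Y_n=(s_0,s_1,s_2)$, $Y_{n+a_1}=(u_0,u_1,u_2)$ and $Y_{n+a_2}=(v_0,v_1,v_2)$. Substitute (A.6) into (A.3) and discard powers of two. This gives
$$
\omega(s_1)\,\omega(u_2)\,\omega(v_0)=\omega(s_2)\,\omega(u_0)\,\omega(v_1).
$$
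The symbols within a window have different parities, so $s_1\ne s_2$, $u_2\ne u_0$ and $v_0\ne v_1$. Unique factorization leaves two possibilities:
$$
(s_1,u_2,v_0)=(u_0,v_1,s_2)\qquad\text{or}\qquad(s_1,u_2,v_0)=(v_1,s_2,u_0).
$$
The first says that the three windows agree on their overlaps. We must rule out the second.

Put $\theta_n=1$ in the first case and $\theta_n=0$ in the second. Let $\chi_n\in(\mathbb Z/2)^2$ be the pair of parities recorded in the first symbol of $Y_n$. In both cases,
$$
\chi_{n+a_e}=\chi_n+\theta_na_e,\qquad e=1,2.
$$
In particular, the two cases are exclusive. Computing $\chi_{n+a_1+a_2}$ in two ways gives $\theta_{n+a_1}=\theta_n=\theta_{n+a_2}$. So $\theta$ is constant on $\mathbb Z^2$.

If $\theta\equiv0$, then $\chi_n$ is constant too. For a fixed $\chi$, the event $\Omega_\chi=\{\chi_n=\chi\text{ for all }n\}$ is shift invariant. By (4.1),
$$
\mathbb E\big[\mathbf 1_{\Omega_\chi}\,(r_1(X_0)-1)\big]=0.
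$$
By the choice of primes, $r_1<1$ if the first symbol has even column parity, and $r_1>1$ otherwise. So $r_1(X_0)-1$ has a fixed strict sign on $\Omega_\chi$, and this event is null. Thus $\theta\equiv1$ almost surely. $\square$

**Lemma A.4.** *Let $s$ be an array of symbols whose windows all lie in $\mathcal X$. Suppose that $s(n)$ records clipped coordinates $(0,0)$ and the bit $1$, and that $s(n+o)$ also records the bit $1$. Then $\mathcal T$ tiles the plane.*

*Proof.* Translate so that $n=0$. Any two adjacent sites share a window, and every window comes from a pattern. Hence column data are constant along columns, and row data are constant along rows.

Consecutive clipped coordinates increase by one, except that $-2$ and $2$ may repeat. So every site records its true clipped coordinates. These determine membership in $\mathcal A$ and $\mathcal B$. Both sets are connected, so all their sites record the bit $1$.

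For $i\ge2$, the window at $(i,0)$ comes from a pattern with $\alpha=1$, at a site in a column $\ge2$. That pattern has $I=\mathbb H$, so column $i+1$ of the array has nonzero state. In the same way, the windows at $(-2,j)$ for $j\ge2$ show that all rows in $\mathbb H$ have nonzero state. Every site of $\mathbb H^2$ therefore carries a tile, and adjacent tiles match. $\square$

**Step 6: Fit.** For $o=(-1,0)$, the window at $o$ with $\alpha=\beta=1$ is an outcome, and it contains both bits. If $\Delta(\mathbf P^{\rm fit})=0$, a response field exists by Thm. 4.5, and $Y_0$ equals this outcome with positive probability. By Lemmas A.3 and A.4, $\mathcal T$ tiles the plane. This completes part 1.

**Step 7: Extrapolation.** Let $o=(-1,-1)$, and suppose that $\mathcal T$ does not tile the plane. For a response field, let $\pi$ be the law of the square
$$
(s_0,s_1,s_2,s_3)=\big(s(0),\,s(a_1),\,s(a_2),\,s(a_1+a_2)\big).
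$$
By (A.2) and (A.6), $\pi$ determines the law of $X_{(1,1)}$. By Thm. 4.5, it suffices to show that $\pi$ is the same for all response fields. We use two facts.

(a) The window $Y_0=(s_0,s_1,s_2)$ has law $P_0$.

(b) By (4.1), $\mathbb E[r_e(Y_0)\,\psi(Y_{a_e})]=\mathbb E\,\psi(Y_0)$ for $e=1,2$. So the data determine the law of $(s_e,s_3)$ after reweighting by $r_e(Y_0)$.

The symbol $s_3$ has the column data of $s_1$ and the row data of $s_2$. Thus $Y_0$ determines which of the following three cases occurs.

*Case 1: $s_3$ does not record clipped coordinates $(0,0)$, and either one of its states is $0$ or both are $2$.* If $s_3$ records a bit, its west neighbor $s_2$ records the same bit. If $s_3$ carries a tile, so do its south and west neighbors $s_1$ and $s_2$. They determine that tile because $\mathcal T$ is deterministic. So $s_3$ is a fixed function of $Y_0$, and (a) gives the probability of the square.

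*Case 2: both states of $s_3$ are nonzero, and at least one is $1$.* Suppose that the column state is $1$; the other case is symmetric. Then $s_0$ and $s_2$ have column state $0$, and the column parity opposite to that of $s_1$. Since $\mathbb H$ starts at $3$, their clipped coordinates are $(2,2)$. They carry no tile and no bit, and their row data are those of $s_1$ and $s_3$. So $(s_1,s_3)$ determines the whole square, and (b) gives its probability.

*Case 3: $s_3$ records clipped coordinates $(0,0)$.* There are four such squares, indexed by the bit $\alpha$ of $s_3$ and the bit $\beta$ of $s_0$. Call their probabilities $\pi_{\alpha\beta}$. Lemma A.4 gives $\pi_{11}=0$. Fact (b) determines a combination of $\pi_{10}$ and $\pi_{11}$ with known positive coefficients, and hence $\pi_{10}$. Fact (a) determines $\pi_{00}+\pi_{10}$ and $\pi_{01}+\pi_{11}$, and hence the other two probabilities.

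Thus $\mathcal I_a(\mathbf P^{\rm ext})$ is a singleton. Its element is the prediction of the exact model built from (A.4). $\square$

**Proof of Remark 4.9.** Replace the base $2$ in $g$ by a rational $\beta_0>1$. In Lemma A.2 this changes only the constants $9$ and $\frac14$. Choose the primes of odd-column symbols in $[M,\beta_0^{1/3}M]$ and those of even-column symbols in $[\beta_0^{5/3}M,\beta_0^2M]$. For large $M$, there are enough such primes by the prime number theorem, and none divides the numerator or denominator of $\beta_0$.

Lemma A.3 holds as before, with powers of $\beta_0$ discarded in place of powers of two. The two predictions in Step 4 still differ, since $\omega(s^0)\ne\omega(s^1)$. All ratios $r_e$ lie in $[\beta_0^{-3},\beta_0^3]$, and we may take $\beta_0$ as close to $1$ as we like. $\square$

### A.6 Proof of Cor. 4.8

Suppose that the statement fails for some computable $h$. Given $\mathcal T$, compute $\mathbf P^{\rm ext}$ and its bit length $b$, and put $L=h(b)$. Maximize the predicted probability of $x^*$ under label $(1,1)$ over all box models with error at most $1/L$. This is a rational linear program, and it is feasible by Lemma A.1.

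If $\mathcal T$ tiles the plane, Lemma A.1 and Thm. 4.7 show that the value is at least $0.99$. Otherwise the double perturbation is identified, and our supposition makes the value less than $0.01+0.98$. We could therefore decide whether $\mathcal T$ tiles the plane, contradicting [16]. $\square$
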